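# Subexponential complexity of the non-submodular proximal problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Submodular minimization has two classical convex formulations. One minimizes the Lovász extension over the unit cube. The other adds a quadratic term, and underlies the minimum-norm-point algorithm. The first is known to give approximation guarantees for functions that are only close to submodular. We ask how hard the second becomes without submodularity, when the goal is a stationary point. For arbitrary set functions on $d$ elements, with values of polynomial bit length, the query complexity is $2^{\tilde\Theta(\sqrt d)}$. We give a deterministic algorithm that finds an exact Clarke stationary point in time $2^{O(\sqrt d\log d)}$, and prove that every randomized algorithm needs $2^{\sqrt d}/\mathrm{poly}(d)$ queries. The lower bound persists for monotone functions whose weak diminishing returns parameters are arbitrarily close to one. Over the cube, by contrast, stationary points can always be found in polynomial time.

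## 1. Introduction

Many algorithms for minimizing a set function $H$ work with its Lovász extension $h_L$, which is convex exactly when $H$ is submodular. The projected subgradient method (PGM) and cutting plane methods minimize $h_L$ over $[0,1]^d$. The minimum-norm-point algorithm and conditional gradient methods instead solve the dual of the *proximal problem*
$$\min_{x\in\mathbb R^d}\; h_L(x)+\tfrac12\|x\|_2^2. \tag{1}$$
For submodular $H$, the two formulations are polynomially equivalent. The level sets of the solution of (1) minimize $H(S)+\lambda|S|$ for all $\lambda$ at once (Fujishige, 1980; Fujishige & Isotani, 2011; Bach, 2013).

El Halabi & Jegelka (2020) showed that the cube formulation tolerates deviations from submodularity. Let $H=F-G$, where $F$ is $\alpha$-weakly DR-submodular, $G$ is $\beta$-weakly DR-supermodular, and both are non-decreasing. Then PGM finds a set of value at most $F(S^*)/\alpha-\beta G(S^*)+\epsilon$, where $S^*$ minimizes $H$. Their experiments include algorithms for Problem (1), but their analysis does not cover it. It follows from their work that a stationary point of (1) would give this guarantee along the whole regularization path (Section 4.1). This raises the question: *How hard is it to find a stationary point of the proximal problem when $H$ is not submodular?*

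Earlier guarantees for stationary points are polynomial in the inverse accuracy. For differences of submodular functions over the cube, El Halabi et al. (2023) prove an $O(1/k)$ rate to approximate critical points, and exact convergence can take exponentially many iterations (Byrnes, 2015). Finding a discrete local minimum is PLS-complete (Iyer & Bilmes, 2012) and needs $2^{\Omega(d)}$ queries (Aldous, 1983).

For general Lipschitz functions, approximate Goldstein stationary points have complexity polynomial in the inverse accuracy (Zhang et al., 2020; Kornowski, 2026). Getting close to an approximate Clarke stationary point needs exponentially many queries (Kornowski & Shamir, 2022). Even testing Clarke stationarity of a piecewise affine function is NP-hard (Tian & So, 2025). Stationary points of proximal problems also serve as a subroutine in nonconvex splitting methods (Atenas & Solodov, 2026). For Problem (1) at high accuracy, we know of no earlier lower bound, and of no algorithm that improves on the $2^{O(d)}$ cost of exhaustive search.

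We determine the complexity up to a logarithmic factor in the exponent. For integer-valued $H$ with $|H|\le M$, we obtain:

- a deterministic algorithm that finds an exact stationary point of (1), for *any* set function, in time $(d\log M)^{O(\sqrt d)}$;
- a lower bound of $2^{\sqrt d}/\mathrm{poly}(d)$ queries, which covers randomized algorithms, approximate stationary points, and $(\alpha,\beta)$-weakly DR-modular functions for all $\alpha,\beta<1$;
- nearly matching bounds in terms of both dimension and accuracy;
- a separation from the cube formulation, whose stationary points can be found in polynomial time.

## 2. Preliminaries

**Notation.** Let $V=\{1,\dots,d\}$ with $d\ge2$. We write $H(i|A)=H(A\cup\{i\})-H(A)$ and $x(A)=\sum_{i\in A}x_i$. Unless stated otherwise, $H:2^V\to\mathbb Z$ satisfies $H(\emptyset)=0$ and $|H|\le M$ for a known $M\ge2$. It is accessed through a value oracle.

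**Set function classes.** A non-decreasing function $F$ is *$\alpha$-weakly DR-submodular* if $F(i|A)\ge\alpha F(i|B)$ for all $A\subseteq B$ and $i\notin B$. It is *$\beta$-weakly DR-supermodular* if $F(i|B)\ge\beta F(i|A)$ for all such $A,B,i$. It is *$(\alpha,\beta)$-weakly DR-modular* if both hold.

**Lovász extension.** For an order $\pi$ of $V$, let $S_i^\pi$ be the set of elements preceding $i$. The *greedy vector* of $\pi$ has entries $\kappa_i^\pi=H(i|S_i^\pi)$. The order *sorts* $x$ if $i$ precedes $j$ whenever $x_i>x_j$, and in that case $h_L(x)=\langle\kappa^\pi,x\rangle$. The vectors sorted by $\pi$ form a closed full-dimensional cone, so the Clarke subdifferential is
$$\partial h_L(x)=\operatorname{conv}\{\kappa^\pi:\pi\text{ sorts }x\}.$$
At $x=0$ this is the Weber set of cooperative game theory; see Adam & Kroupa (2017).

**Definition 1 (Stationarity).** A point $x$ is *stationary* if $-x\in\partial h_L(x)$. It is *$\epsilon$-stationary* if $\|x+z\|_\infty\le\epsilon$ for some
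$$z\in\operatorname{conv}\bigcup_{\|x'-x\|_\infty\le\epsilon}\partial h_L(x').$$

The first notion is Clarke stationarity for (1). The second is a Goldstein-type relaxation, which includes every point within $\ell_\infty$-distance $\epsilon$ of a stationary point. Our algorithm achieves the first, and our lower bound holds for the second.

## 3. The non-submodular proximal problem

We first describe stationary points combinatorially, and then give the algorithm and the lower bound. Complete proofs are in the Appendix.

### 3.1 Stationary points and principal chains

For $A\subsetneq B$, define the *slope*
$$\sigma(A,B)=\frac{H(B)-H(A)}{|B\setminus A|}.$$
Call the pair $(A,B)$ *uniform* if the constant vector $\sigma(A,B)\mathbf 1$ is a convex combination of greedy vectors of the function $C\mapsto H(A\cup C)-H(A)$ on the ground set $B\setminus A$.

A *principal chain* from $A$ to $B$ is a chain $A=C_0\subsetneq\dots\subsetneq C_m=B$ whose consecutive pairs are uniform and have non-decreasing slopes.

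**Lemma 1.** *Given a principal chain from $\emptyset$ to $V$, set $x_i=-\sigma(C_{j-1},C_j)$ for $i\in C_j\setminus C_{j-1}$. Then $x$ is stationary. Every stationary point arises in this way.*

We will not need to decide whether a pair is uniform. The following weaker subroutine suffices. It is an algorithmic form of Weber's theorem that the core lies in the Weber set (Weber, 1988), and follows from a standard ellipsoid argument.

**Lemma 2.** *There is a deterministic procedure $\mathrm{Test}(A,B)$, running in time $\mathrm{poly}(d,\log M)$, that returns either a convex combination certifying that $(A,B)$ is uniform, or a set $C$ with $A\subsetneq C\subsetneq B$ and $\sigma(A,C)<\sigma(A,B)<\sigma(C,B)$.*

Repairing a chain with this subroutine already gives a pseudo-polynomial algorithm.

**Proposition 1.** *A stationary point can be found in time $M\cdot\mathrm{poly}(d,\log M)$.*

### 3.2 Algorithm and running time

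For submodular functions, the decomposition algorithm of Fujishige (1980) splits at a suitable set, recurses on both sides, and concatenates the results. For general functions, the slopes may decrease at the junction, and a new split must be tried. We choose the splits so that there are few attempts, and so that all but one are far from both ends.

Fix $s=\lceil\sqrt d\rceil$. Consider $A\subsetneq B$ with $n=|B\setminus A|$, and a family $\mathcal C$ of sets between $A$ and $B$ that contains both. Its *envelope* $\varphi:[0,n]\to\mathbb R$ is the lower convex envelope of the points $(|C\setminus A|,H(C))$, $C\in\mathcal C$. A *corner* is an integer $k\in(0,n)$ whose *kink* $\varphi'(k+)-\varphi'(k-)$ is positive. Each corner is attained by a member of $\mathcal C$. A corner is *central* if $s<k<n-s$.

**Algorithm** $\mathrm{Chain}(A,B)$

1. Let $\mathcal C$ consist of all sets $C$ between $A$ and $B$ with $|C\setminus A|\le s$ or $|B\setminus C|\le s$.
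2. Run $\mathrm{Test}(A,B)$. If it certifies uniformity, return the chain $(A,B)$. Otherwise add the returned set to $\mathcal C$.
3. Repeat the following *round*.
   - Choose a central corner with the largest kink, or any corner if none is central. Let $C\in\mathcal C$ attain it.
   - Concatenate $\mathrm{Chain}(A,C)$ and $\mathrm{Chain}(C,B)$. Let $C^-$ and $C^+$ be the sets just before and after $C$.
   - If $\sigma(C^-,C)\le\sigma(C,C^+)$, return the concatenation. Otherwise the round *fails*; add $C^-$ and $C^+$ to $\mathcal C$.

Each call keeps its own family $\mathcal C$. After Step 2, this family has a point strictly below the chord from $A$ to $B$, so a corner exists.

**Lemma 3.** *In each call, every round after the first uses a central corner. There are at most $R=1+\lceil4d^3\ln(2Md^3)\rceil$ such rounds.*

*Proof sketch.* A failed round reveals a set below the envelope by at least half the chosen kink. All sets near the ends are already known, so any drop of the envelope creates a central corner with a kink proportional to that drop. The total drop therefore grows geometrically. ∎

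Ignoring polynomial factors, the cost obeys a recurrence of the form $N(n)\le N(n-1)+R\,N(n-s)$. The idea of enumerating small sets, so that repeated recursive calls act on much smaller instances, comes from the parity game algorithm of Jurdziński, Paterson & Zwick (2008).

**Theorem 1.** *For every $H$, the call $\mathrm{Chain}(\emptyset,V)$ returns a principal chain, and hence an exact stationary point of Problem (1), in time $(d\log M)^{O(\sqrt d)}$.*

### 3.3 Lower bound

We now show that the exponent $\sqrt d$ is necessary.

**Theorem 2.** *Let $K\ge2$, $r=K+\lceil\log_2K\rceil+4$, and $d\ge Kr$. There is a distribution over functions $H$ with $|H|\le2(200r)^{K+1}$ such that any randomized algorithm making at most $2^K-3$ queries outputs a $\frac14$-stationary point with probability less than $\frac1{10}$.*

Taking $K=\sqrt d-O(\log d)$ gives a lower bound of $2^{\sqrt d}/\mathrm{poly}(d)$, with values of $O(\sqrt d\log d)$ bits.

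The hard function implements a binary counter whose states are protected by secret keys. Counters of this kind appear in the reductions of Bitansky et al. (2015) and Hubáček & Yogev (2017). The difficulty here is that $h_L$ cannot be shaped freely. At a point with tied coordinates, the subdifferential mixes all orders of those coordinates, including orders that pass through secret keys. These mixtures must not create unintended stationary points.

**Construction.** Take disjoint *registers* $V_1,\dots,V_K\subseteq V$ of size $r$. Elements outside the registers will have no effect on $H$. For $1\le t\le2^K-1$, let $\ell(t)\in\{1,\dots,K\}$ be the position of the lowest nonzero bit of $t$. Choose a *key* $P_t$, a nonempty proper subset of $V_{\ell(t)}$. Let $p^t$ be the vector equal to $1$ on $P_t$, to $-1$ on $V_{\ell(t)}\setminus P_t$, and to $0$ elsewhere. Put $p^{2^K}=0$.

A set $S$ is decoded from the highest register down. Set $t_{K+1}(S)=0$ and, for $k=K,\dots,1$,
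$$b_k(S)=\mathbf 1\big[S\cap V_k=P_{t_{k+1}(S)+2^{k-1}}\big],\qquad t_k(S)=t_{k+1}(S)+2^{k-1}b_k(S).$$
The *counter* $t(S)=t_1(S)$ is the index of the last key matched, or zero if none is matched. With $w_k=(200r)^{k+1}$, define
$$H(S)=-\sum_{k=1}^Kw_k\,b_k(S)\;-\;p^{\,t(S)+1}(S). \tag{2}$$
The first term rewards matched keys. The second is a weak pull toward the next key.

**Lemma 4.** *For every $r\ge2$ and every choice of keys, each $\frac14$-stationary point $x$ for the function (2) satisfies $t(\{i:x_i>0\})=2^K-1$.*

*Proof sketch.* Write $-x$ as an approximate expected greedy vector of a random order. If this order passes through a register's key with non-negligible probability, the reward splits the register far apart, so the order always passes through that key. Otherwise, the probability is too small to disturb the lower registers. The lowest register that is not split feels the pull toward its own key, which splits it as well. ∎

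Theorem 2 follows because, unless it guesses a key, an algorithm learns at most one new key per query.

Adding $c|S|$ to $H$ only translates the stationary points. Consequently, closeness to submodularity does not help.

**Corollary 1.** *For all $\alpha,\beta\in(0,1)$, the lower bound $2^{\sqrt d}/\mathrm{poly}(d)$ holds for non-decreasing $(\alpha,\beta)$-weakly DR-modular functions. For $\alpha=\beta=1-2^{-d}$, values of $O(d)$ bits suffice.*

### 3.4 Extension to real values and finite accuracy

Rounding and rescaling give the joint dependence on dimension and accuracy.

**Corollary 2.** *Consider real-valued $H$ with $|H|\le1$, and let $2^{-\mathrm{poly}(d)}\le\epsilon\le\frac12$. Suppose that $m=\min\{\sqrt d,\log_2(1/\epsilon)\}$ exceeds a sufficiently large constant. The randomized query complexity of finding an $\epsilon$-stationary point lies between*
$$2^{\Omega(m/\log m)}\qquad\text{and}\qquad\mathrm{poly}(d)\cdot2^{O(m\log m)}.$$
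*The upper bound is deterministic, and needs only an oracle with additive error at most $\epsilon/4$.*

## 4. Applications

### 4.1 Regularization paths

Stationary points inherit the guarantee of El Halabi & Jegelka (2020), simultaneously for a nested family of sets.

**Proposition 2.** *Let $H=F-G$, where $F$ and $G$ are non-decreasing and vanish at $\emptyset$, $F$ is $\alpha$-weakly DR-submodular, and $G$ is $\beta$-weakly DR-supermodular. Let $x$ be stationary and $S_\lambda=\{i:x_i>\lambda\}$. Then for all $\lambda\in\mathbb R$ and $T\subseteq V$,*
$$H(S_\lambda)+\lambda|S_\lambda|\le\tfrac1\alpha F(T)-\beta G(T)+\lambda|T|.$$

The quality of stationary points thus degrades continuously as $\alpha$ and $\beta$ leave one. By Corollary 1, the cost of finding them jumps at once from polynomial to $2^{\tilde\Theta(\sqrt d)}$. This hardness concerns stationarity: the approximation guarantee for a given $\lambda$ remains available through the cube.

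### 4.2 Separation from the cube formulation

A vertex $\mathbf 1_S$ is Clarke stationary for $\min_{x\in[0,1]^d}h_L(x)$ if some $z\in\partial h_L(\mathbf 1_S)$ is non-positive on $S$ and non-negative elsewhere. Here the slopes of a chain only need the right signs, and Lemma 2 gives a short algorithm.

**Proposition 3.** *For every $H$, such a vertex can be found in time $\mathrm{poly}(d,\log M)$.*

Together with Theorem 2, this shows that the polynomial equivalence of the two formulations fails for stationary points of non-submodular functions.

### 4.3 Functions given by circuits

Lemma 4 also gives hardness outside the oracle model. In the *Sink-of-Verifiable-Line* problem, we are given a string $v_1$, an integer $T$, and a successor circuit that defines $v_2,\dots,v_T$. We are also given a circuit promised to accept $(v,t)$ exactly when $v=v_t$. The task is to find $v_T$. Bitansky et al. (2015) showed that this is hard assuming subexponentially secure indistinguishability obfuscation and one-way functions.

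**Proposition 4.** *Sink-of-Verifiable-Line reduces in polynomial time to finding a $\frac14$-stationary point for a set function given by a Boolean circuit.*

## 5. Conclusion

Without submodularity, finding a stationary point of the proximal problem takes $2^{\tilde\Theta(\sqrt d)}$ queries for values of polynomial bit length. This lies strictly between stationarity over the cube, which is polynomial, and discrete local minimization, which is exponential. We leave open the logarithmic gap in the exponent, and whether the dependence on $M$ in Theorem 1 can be removed.

## A. Proofs for Section 3

### A.1 Proofs for Section 3.1

**Proof of Lemma 1.** For each block $C_j\setminus C_{j-1}$, draw an order from the convex combination that certifies uniformity, and concatenate these orders. The slopes are non-decreasing, so the result sorts $x$. Its expected greedy vector is $-x$.

Conversely, let $x$ be stationary, and let $C_0\subsetneq\dots\subsetneq C_m$ be its distinct superlevel sets, including $\emptyset$ and $V$. Every order that sorts $x$ has all the $C_j$ as prefixes. So on each block, the constant vector $-x$ is a convex combination of greedy vectors of the pair $(C_{j-1},C_j)$. Each of these has coordinate sum $H(C_j)-H(C_{j-1})$, so the constant equals $\sigma(C_{j-1},C_j)$. These constants increase with $j$. ∎

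**Proof of Lemma 2.** We use the following result (Grötschel et al., 1988, Theorem 6.4.1). Suppose a polyhedron in $\mathbb R^n$ is defined by inequalities of encoding length at most $L$ each, and is given by a separation oracle. Then a deterministic algorithm finds a point in it, or declares it empty, in oracle-polynomial time in $n$ and $L$.

Let $U=B\setminus A$ and $n=|U|$. For $D\subseteq U$, put
$$J(D)=n\big(H(A\cup D)-H(A)\big)-|D|\big(H(B)-H(A)\big).$$
Then $J$ is integral, $|J|\le4nM$, and $J(\emptyset)=J(U)=0$. If $J(D)<0$, then $C=A\cup D$ is a valid output. The pair $(A,B)$ is uniform exactly when zero is a convex combination of the greedy vectors $g^\pi$ of $J$.

Run the cited algorithm on
$$\mathcal P=\{y\in\mathbb R^U:\langle g^\pi,y\rangle\le-1\text{ for all }\pi\}.$$
Given a query $y$, take an order $\pi=(j_1,\dots,j_n)$ that sorts it, and evaluate $J$ on its prefixes $D_k$. If some value is negative, or if $g^\pi=0$, stop with the corresponding output. Otherwise
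$$\langle g^\pi,y\rangle=\sum_{k=1}^{n-1}(y_{j_k}-y_{j_{k+1}})J(D_k)\ge0,$$
and we return the violated inequality of $\pi$. If the algorithm outputs a point of $\mathcal P$, we apply the same step to that point, and it must make us stop.

If we never stop, the algorithm declares $\mathcal P$ empty after polynomially many queries. The same run is valid for the polyhedron defined by the returned inequalities alone, so that polyhedron is also empty. By Farkas' lemma, zero is a convex combination of the returned vectors $g^\pi$. Linear programming finds the coefficients. ∎

**Proof of Proposition 1.** Maintain a chain from $\emptyset$ to $V$ with increasing slopes, starting from $(\emptyset,V)$. Apply $\mathrm{Test}$ to all consecutive pairs. If all are certified, the chain is principal. Otherwise, insert one returned set, and delete the interior sets that are not corners of the new envelope.

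The region between the envelope and the chord from $\emptyset$ to $V$ is a lattice polygon. Each iteration strictly increases its area, hence by at least $\frac12$. The area never exceeds $2dM$, so there are at most $4dM$ insertions. ∎

### A.2 Proofs for Section 3.2

**Proof of Lemma 3.** Let $\varphi_0$ be the envelope after Step 1, let $\varphi\le\varphi_0$ be the current envelope, and put
$$\Psi=\sum_{j=1}^{n-1}\big(\varphi_0(j)-\varphi(j)\big).$$
Then $0\le\Psi\le2Mn$. At an integer, each envelope has a rational value with denominator at most $n$. Hence $\Psi>0$ implies $\Psi\ge n^{-2}$.

*Claim 1: a failed round at a corner with kink $\delta$ increases $\Psi$ by at least $\delta/2$.*

Let $k$ be the corner, and let $\mu$ be the average of the two one-sided slopes of $\varphi$ at $k$. By convexity,
$$\varphi(j)\ge\varphi(k)+\mu(j-k)+\tfrac\delta2|j-k|\quad\text{for all }j.$$
Failure means $\sigma(C^-,C)>\sigma(C,C^+)$, so $\sigma(C^-,C)>\mu$ or $\sigma(C,C^+)<\mu$. In either case, the corresponding neighbor has an integer abscissa $j\ne k$ and a value below $\varphi(k)+\mu(j-k)\le\varphi(j)-\delta/2$. Adding it lowers $\varphi(j)$ by at least $\delta/2$ and raises no value of $\varphi$.

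*Claim 2: if $\Psi>0$, some central corner has kink at least $\Psi/n^3$.*

Call $0$, $n$, and the non-central corners of $\varphi$ *anchors*. Each anchor is attained by a set enumerated in Step 1, so $\varphi=\varphi_0$ at every anchor.

Choose $j$ with $\varphi_0(j)-\varphi(j)\ge\Psi/n$. It is not an anchor, so it lies strictly between two consecutive anchors $a<b$. On $[a,b]$, the convex function $\varphi_0$ lies below the chord of $\varphi$, whose slope is at most $\varphi'(b-)$. Also $\varphi(j)\ge\varphi(a)+(j-a)\varphi'(a+)$. Therefore
$$\Psi/n\le\varphi_0(j)-\varphi(j)\le n\big(\varphi'(b-)-\varphi'(a+)\big).$$
The last bracket is the sum of the kinks of the corners in $(a,b)$. There are fewer than $n$ of these, and all are central. This proves the claim.

By Claim 1, we have $\Psi>0$ after the first failure. By Claim 2, all later rounds use central corners, and each later failure multiplies $\Psi$ by at least $1+1/(2n^3)$. Since $\Psi$ stays in $[n^{-2},2Mn]$, there are at most $4n^3\ln(2Mn^3)$ later failures, followed by one successful round. ∎

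**Proof of Theorem 1.** By induction on $|B\setminus A|$, the two recursive calls in a round return principal chains. The final check ensures that their concatenation is principal, and Lemma 3 gives termination.

Let $N(n)$ be the largest total number of calls generated by a call with $|B\setminus A|=n$, including itself. Put $\rho=(Rs)^{1/s}$. Since $Rs\ge e$, we have $\rho\ge1+1/s$. We show by induction that
$$N(n)\le(2n-1)\rho^n.$$
For $n=1$, the pair is uniform and $N(1)=1$. For $n\ge2$, every round splits $n$ into two positive parts. Both parts are at most $n-1$ in the first round, and at most $n-s-1$ in later rounds. Thus
$$\begin{aligned}
N(n)&\le1+(2n-2)\rho^{n-1}+R(2n-2)\rho^{n-s-1}\\
&=1+(2n-2)\rho^{n-1}(1+1/s)\le(2n-1)\rho^n.
\end{aligned}$$
So there are at most $2d(Rs)^{d/s}$ calls. Apart from recursion, each takes time $(d+1)^s\,\mathrm{poly}(d,\log M)$. With $s=\lceil\sqrt d\rceil$, the total is $(d\log M)^{O(\sqrt d)}$. Lemma 1 converts the chain into a stationary point. ∎

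### A.3 Proofs for Section 3.3

We first record the marginals of the function (2). Let $i\in V_k\setminus S$. Adding $i$ to $S$ does not change the bits $b_l$ with $l>k$. If it leaves $b_k$ unchanged, it leaves all bits unchanged. If it changes $b_k$, the remaining terms of (2) change by at most $\sum_{l<k}w_l+2r\le w_k/2$. Hence
$$-H(i|S)\;\begin{cases}
=p_i^{\,t(S)+1}&\text{if }b_k\text{ is unchanged},\\
\in[w_k/2,\;2w_k]&\text{if }b_k\text{ changes from }0\text{ to }1,\\
\in[-2w_k,\;-w_k/2]&\text{if }b_k\text{ changes from }1\text{ to }0.
\end{cases}\tag{3}$$
Also $H(\emptyset)=0$, because the keys are nonempty, and $|H|\le2w_K$.

**Proof of Lemma 4.** By Definition 1, there is a random order $\pi$ such that, with $u_i=-H(i|S_i^\pi)$,
$$|x_i-\mathbb Eu_i|\le\tfrac14\quad\text{for all }i, \tag{4}$$
$$x_i>x_j+\tfrac12\ \Longrightarrow\ i\text{ precedes }j\text{ with probability one}. \tag{5}$$

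We label the registers *on* or *off*, from the highest down. Start with $\tau_{K+1}=0$. For $k=K,\dots,1$, define:

- the sets $Q_k=P_{\tau_{k+1}+2^{k-1}}$ and $\bar Q_k=V_k\setminus Q_k$;
- the event $\mathcal E_k$ that all of $Q_k$ precedes all of $\bar Q_k$;
- the event $\mathcal G_k$ that $\mathcal E_l$ fails for every off register $l>k$;
- the probability $q_k=\Pr(\mathcal E_k\cap\mathcal G_k)$.

If $q_k\le10r/w_k$, register $k$ is off and $\tau_k=\tau_{k+1}$. Otherwise it is on and $\tau_k=\tau_{k+1}+2^{k-1}$. Note that $\mathcal E_k$ holds exactly when some prefix of $\pi$ meets $V_k$ in $Q_k$.

*Step 1: off registers have little effect on lower ones.* Suppose $\mathcal G_k$ fails, and let $l>k$ be the highest off register for which $\mathcal E_l$ holds. Then $\mathcal G_l$ also holds. Therefore
$$\Pr(\mathcal G_k^c)\le\sum_{l>k}\frac{10r}{w_l}\le\frac1{10w_k}.$$
For $i\in V_k$, we have $|u_i|\le2w_k$ by (3), so $\mathcal G_k^c$ contributes at most $\frac15$ in absolute value to $\mathbb Eu_i$. With (4), this gives
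$$\Pr(\mathcal G_k)\ge\tfrac9{10},\qquad\big|x_i-\mathbb E[u_i\mathbf 1_{\mathcal G_k}]\big|\le\tfrac12\quad(i\in V_k). \tag{6}$$

*Step 2: on registers are split far apart.* We prove by downward induction that, if $k$ is on,
$$x_i\ge\frac{w_k}{10r}\ \ (i\in Q_k),\qquad x_i\le-\frac{w_k}{10r}\ \ (i\in\bar Q_k). \tag{7}$$

Fix any register $k$, on or off, and assume (7) for all on registers $l>k$. Their coordinates have magnitude at least $20w_k$, whereas $|x_i|\le2w_k+\frac14$ for $i\in V_k$. By (5), we get $S_i^\pi\cap V_l=Q_l$ for every on register $l>k$. On $\mathcal G_k$, we also have $S_i^\pi\cap V_l\ne Q_l$ for every off register $l>k$. Decoding from the top gives
$$t_{k+1}(S_i^\pi)=\tau_{k+1}\quad\text{on }\mathcal G_k,\text{ for all }i\in V_k. \tag{8}$$

So on $\mathcal G_k$, adding $i$ to $S_i^\pi$ changes $b_k$ in exactly two cases:

- $\mathcal E_k$ holds and $i$ is the last element of $Q_k$, which changes $b_k$ from $0$ to $1$;
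- $\mathcal E_k$ holds and $i$ is the first element of $\bar Q_k$, which changes $b_k$ from $1$ to $0$.

Let $a_i$ be the probability that $\mathcal G_k$ holds and $i$ changes $b_k$. Then $\sum_{i\in Q_k}a_i=\sum_{i\in\bar Q_k}a_i=q_k$. By (3) and (6),
$$x_i\ge\tfrac12a_iw_k-\tfrac32\ \ (i\in Q_k),\qquad x_i\le-\tfrac12a_iw_k+\tfrac32\ \ (i\in\bar Q_k), \tag{9}$$
$$|x_i|\le2q_kw_k+\tfrac32\quad(i\in V_k). \tag{10}$$

Now suppose that $k$ is on. Choose $i\in Q_k$ with $a_i\ge q_k/r>0$. With positive probability $i$ is last in $Q_k$, so (5) gives $x_j\ge x_i-\frac12$ for all $j\in Q_k$. Combining this with (9), and arguing symmetrically for $\bar Q_k$,
$$\min_{j\in Q_k}x_j\ge\frac{q_kw_k}{2r}-2,\qquad\max_{j\in\bar Q_k}x_j\le-\frac{q_kw_k}{2r}+2. \tag{11}$$
Since $q_kw_k/(2r)>5$, it follows from (5) that $\mathcal E_k$ has probability one. Hence $q_k=\Pr(\mathcal G_k)\ge\frac9{10}$. Substituting this into (11) proves (7).

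This completes the induction. In particular, (8) and (10) hold for every register.

*Step 3: every register is on.* Otherwise, let $k$ be the lowest off register. Then $\tau_1=\tau_{k+1}+2^{k-1}-1$, so
$$P_{\tau_1+1}=Q_k.$$
For $i\in V_k$, (10) gives $|x_i|\le20r+\frac32$. All registers $l<k$ are on, so their coordinates have magnitude at least $w_1/(10r)=4000r$. By (5) and (7), $S_i^\pi\cap V_l=Q_l$ for all $l<k$.

Assume that $\mathcal G_k$ holds, and consider adding $i\in V_k$ to $S_i^\pi$.

- If $b_k$ is unchanged, it equals zero, because $S_i^\pi$ and $S_i^\pi\cup\{i\}$ cannot both meet $V_k$ in $Q_k$. By (8) and the previous paragraph, $t(S_i^\pi)=\tau_1$. Then (3) gives $u_i=1$ if $i\in Q_k$, and $u_i=-1$ if $i\in\bar Q_k$.
- If $b_k$ changes, then $u_i\ge w_k/2$ if $i\in Q_k$, and $u_i\le-w_k/2$ if $i\in\bar Q_k$.

In both cases, $u_i\ge1$ on $Q_k$ and $u_i\le-1$ on $\bar Q_k$. By (6), we get $x_i\ge\frac25$ on $Q_k$ and $x_i\le-\frac25$ on $\bar Q_k$. By (5), the event $\mathcal E_k$ has probability one. So $q_k\ge\frac9{10}>10r/w_k$, which contradicts that $k$ is off.

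All registers are therefore on. By (7), the set $\{i:x_i>0\}$ meets each $V_k$ in $Q_k$, so its counter is $2^K-1$. ∎

**Proof of Theorem 2.** Choose the keys independently, each uniformly among the $2^r-2$ nonempty proper subsets of its register. By fixing the random bits and padding, we may assume that the algorithm is deterministic and makes exactly $q=2^K-3$ queries. Treat the set $\{i:x_i>0\}$ defined by its output as query number $q+1$.

For $j\le q+1$, let $t^{(j)}$ and $H^{(j)}$ be defined like $t$ and $H$, except that every comparison with a key of index greater than $j$ is skipped and declared a mismatch. Then $t^{(j)}\le j$. The decoding depends only on $P_1,\dots,P_j$, and $H^{(j)}$ depends only on $P_1,\dots,P_{j+1}$.

Simulate the algorithm, answering its $j$-th query $S_j$ with $H^{(j)}(S_j)$. Then $S_j$ is determined by $P_1,\dots,P_j$, and so are the indices of the at most $K$ comparisons skipped while decoding it. Those indices exceed $j$. Each skipped comparison would therefore have matched with probability at most $1/(2^r-2)$. The probability that any skipped comparison would have matched is at most
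$$\frac{(q+1)K}{2^r-2}\le\frac{K2^K}{16K2^K-2}<\frac1{10}.$$
Outside this event, the simulation agrees with the true run, and $t(S_{q+1})\le q+1<2^K-1$. By Lemma 4, the output is then not $\frac14$-stationary. ∎

**Proof of Corollary 1.** Let $\gamma=\max\{\alpha,\beta\}$, $c=\lceil4w_K/(1-\gamma)\rceil$, and $H_c(S)=H(S)+c|S|$. By (3), all marginals of $H_c$ lie in $[c-2w_K,c+2w_K]$. They are positive, and the ratio of any two is at least $1-4w_K/c\ge\gamma$. So $H_c$ is non-decreasing and $(\alpha,\beta)$-weakly DR-modular.

The greedy vectors of $H_c$ are those of $H$ plus $c\mathbf 1$, and adding a constant vector does not change which orders sort a point. Hence $x$ is $\frac14$-stationary for $H_c$ exactly when $x+c\mathbf 1$ is $\frac14$-stationary for $H$, and Theorem 2 applies. The values of $H_c$ have $O(\sqrt d\log d+\log\frac1{1-\gamma})$ bits. ∎

### A.4 Proofs for Section 3.4

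**Proof of Corollary 2.** For the upper bound, round each oracle answer to the nearest multiple of $\epsilon/2$, reuse the answer on repeated queries, and use the value zero at $\emptyset$. The answers are consistent with a function $\frac\epsilon2H'$, where $H'$ is integral, $|H'|=O(1/\epsilon)$, and $|\frac\epsilon2H'-H|\le\epsilon/2$.

The greedy vectors of $\frac\epsilon2H'$ and $H$ differ by at most $\epsilon$ in each coordinate. So if $x'$ is stationary for $H'$, then $\frac\epsilon2x'$ is $\epsilon$-stationary for $H$. Use Proposition 1 if $\log_2(1/\epsilon)\le\sqrt d$, and Theorem 1 otherwise.

For the lower bound, take $K=\lfloor c_0m/\log m\rfloor$ for a small constant $c_0>0$. Then $Kr\le d$, and $M=2(200r)^{K+1}$ is at most $1/(4\epsilon)$. If $x$ is $\epsilon$-stationary for $H/M$, then $Mx$ is $\frac14$-stationary for $H$. Theorem 2 gives the claim. ∎

## B. Proofs for Section 4

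**Proof of Proposition 2.** Lemma 1 of El Halabi & Jegelka (2020) states that every greedy vector of $H$ satisfies $\kappa^\pi(T)\le F(T)/\alpha-\beta G(T)$ for all $T$. The same bound holds for the convex combination $z=-x$.

The set $S_\lambda$ is a prefix of every order that sorts $x$, so $z(S_\lambda)=H(S_\lambda)$. It also minimizes the modular function $T\mapsto z(T)+\lambda|T|$. Hence
$$H(S_\lambda)+\lambda|S_\lambda|\le z(T)+\lambda|T|\le\tfrac1\alpha F(T)-\beta G(T)+\lambda|T|.\qquad∎$$

**Proof of Proposition 3.** Maintain sets $A\subseteq B$, starting from $\emptyset$ and $V$, and two chains of uniform pairs. The first runs from $\emptyset$ to $A$ with non-positive slopes. The second runs from $B$ to $V$ with non-negative slopes. While $A\ne B$, proceed as follows.

- If $\sigma(A,B)\le0$, start with $C=B$, and replace $C$ by the output of $\mathrm{Test}(A,C)$ until $(A,C)$ is certified. Each replacement shrinks $C$ and decreases $\sigma(A,C)$. Append $(A,C)$ to the first chain and set $A=C$.
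- If $\sigma(A,B)>0$, start with $C=A$, and replace $C$ by the output of $\mathrm{Test}(C,B)$ until $(C,B)$ is certified. Each replacement enlarges $C$ and increases $\sigma(C,B)$. Prepend $(C,B)$ to the second chain and set $B=C$.

Each iteration uses at most $d$ tests and shrinks $B\setminus A$. So after at most $d^2$ tests, $A=B=S$ for some set $S$. Concatenating the certificates as in Lemma 1 gives $z\in\partial h_L(\mathbf 1_S)$ with the required signs. ∎

**Proof of Proposition 4.** Choose the least $K$ with $2^K-1\ge T$, and extend the sequence $v_1,\dots,v_T$ to length $2^K-1$ by repeating $v_1$ at the start. Let $P_t$ encode the $t$-th string of this sequence as a subset of $V_{\ell(t)}$. Give each register two extra elements, one in every key and one in none, so that all keys are nonempty proper subsets.

The verifying circuit performs the $K$ comparisons that decode a set $S$. If $t(S)=0$, the next key encodes $v_1$. If $0<t(S)<2^K-1$, then $P_{t(S)}=S\cap V_{\ell(t(S))}$, and the next key encodes either the same string or its successor, according to the index. So the function (2) has a circuit of polynomial size. By Lemma 4, for every $\frac14$-stationary point $x$, the set $\{i\in V_1:x_i>0\}$ equals $P_{2^K-1}$, which encodes $v_T$. ∎
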